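# A short proof of the oracle property for sparse reduced rank regression in a fixed chart

Claude

*Autonomous unpublished manuscript*

**Summary.** Chen, Chan and Stenseth (2012) estimated a reduced rank coefficient matrix by placing an adaptive lasso penalty on each layer of its singular value decomposition. For fixed dimensions, known rank and distinct singular values, they obtained √n-consistency, asymptotic normality and selection consistency. We reprove these results from one inequality and one first-order condition, with no limiting criterion function and no argmax theorem. We use their conditions, with errors independent of current and past predictors, and we minimize over the same chart as their proof does. The argument also covers the global minimizer on that chart and gives the limiting covariance. An example shows that the chart cannot simply be dropped. It can be dropped for a local minimizer when the true zero pattern identifies the layers to first order.

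*Keywords*: Adaptive lasso; Identifiability; Oracle property; Reduced rank regression; Singular value decomposition

## 1. Introduction

Consider the multivariate regression
$$Y=XC+E, \tag{1.1}$$
where $X$ has rows $x_t^{\mathrm T}$, $E$ has rows $e_t^{\mathrm T}$ $(t=1,\dots,n)$ and $C$ is a fixed $p\times q$ matrix of known rank $r\ge1$. The singular values $d_1>\dots>d_r>0$ of $C$ are taken to be distinct. Absorbing them into the singular vectors, we write the singular value decomposition (SVD) as
$$C=U^*V^{*\mathrm T}=\sum_{k=1}^r C_k,\qquad C_k=u_k^*v_k^{*\mathrm T}.$$

To find the zeros of $U^*$ and $V^*$, Chen *et al.* (2012) proposed the criterion
$$Q_n(U,V)=\tfrac12\|Y-XUV^{\mathrm T}\|^2+\sum_{k=1}^r\sum_{i=1}^p\sum_{j=1}^q\lambda_k^{(n)}w_{ijk}|u_{ik}v_{jk}|,\qquad w_{ijk}=|(\tilde C_k)_{ij}|^{-\gamma}. \tag{1.2}$$
Here $\|\cdot\|$ is the Frobenius norm, $\lambda_k^{(n)}\ge0$, $\gamma\ge 0$, and orthogonality is not imposed on $U$ or $V$. The matrix $\tilde C_k$ is the $k$th SVD layer of an initial estimator $\tilde C$. This may be the reduced rank least squares estimator or any other √n-consistent estimator.

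The proof outlined in section 5 of Chen *et al.* (2012) has four stages:

(a) asymptotic normality of the initial singular vectors, by a perturbation expansion;

(b) existence of a local minimum, by examining the boundary of a shrinking neighbourhood in a chart;

(c) weak convergence of the localized criterion to a biconvex function, uniqueness of the minimum of that function by profiling, and the argmax theorem;

(d) selection consistency, from stage (c) and the Karush–Kuhn–Tucker conditions.

The method was extended by Chen and Chan (2016) and Mishra *et al.* (2017), and the localization in stage (b) reappears in Mishra *et al.* (2021). Our comparison is with the outline above. We have not examined the on-line supplement of Chen *et al.* (2012) or the proofs in the 2016 and 2017 papers.

The main difficulty is stage (c), and it can be removed. On the chart, the error in the factors is controlled by the error in their product, so comparing $Q_n$ with its value at the truth gives existence and the rate together. After that we only vary one co-ordinate at a time. The resulting first-order condition cannot hold where the true value is zero, and elsewhere it is asymptotically a linear equation. Non-convexity causes no difficulty in either step, and only the rate of the initial estimator is needed.

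The devices are borrowed. Establishing sparsity first and then solving the score equations is the plan of Fan and Li (2001), and the comparison of a score with an adaptive weight is from Zou (2006). Comparison with the truth is the familiar basic inequality. It was applied to low rank regression by Bunea *et al.* (2011) and, closest to our use, by He and Huang (2016). The latter obtained rates and selection consistency for a global minimizer under a row penalty, but did not treat individual layers or limit laws. Uematsu *et al.* (2019) gave error bounds for a sparse SVD with orthogonality enforced. Our contribution is to show that these devices, with the elementary lemma 2 below, give the whole result for criterion (1.2).

Section 2 states the theorems and Section 3 proves them. Section 4, which the proofs do not use, examines what happens without the chart. Section 5 records the limits of the results.

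## 2. Theoretical properties

### 2.1. Conditions and parameter space

Put $\Gamma_n=X^{\mathrm T}X/n$ and $Z_n=X^{\mathrm T}E/\sqrt n$.

*Condition 1.* $\Gamma_n$ converges almost surely to a non-random positive definite matrix $\Gamma$.

*Condition 2.* The $e_t$ are independent and identically distributed with mean 0 and positive definite covariance $\Sigma$. Each $e_t$ is independent of $(x_1,\dots,x_t,e_1,\dots,e_{t-1})$.

*Condition 3.* $\gamma>0$ and, for every $k$, $\lambda_k^{(n)}/\sqrt n\to0$ and $\lambda_k^{(n)}n^{(\gamma-1)/2}\to\infty$.

These are the conditions of Chen *et al.* (2012), except that the last sentence of condition 2 spells out the exogeneity that they leave implicit. It allows fixed designs, random designs independent of the errors, and lagged responses.

Write $\theta=(U,V)$, with co-ordinates $\theta_m$, and $\theta^*=(U^*,V^*)$. Fix any set $\mathcal L$ of $r$ rows for which the submatrix $V^*_{\mathcal L\cdot}$ is invertible, and let
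$$\Theta=\{(U,V):V_{\mathcal L\cdot}=V^*_{\mathcal L\cdot}\}.$$
We call $\Theta$ the *chart*. The theorems of Chen *et al.* (2012) speak simply of a local minimizer, but $\Theta$ is the space in which their proof finds it. Their neighbourhood $\mathcal N(C,h)$ admits only perturbations $B$ of $V^*$ with $B_{\mathcal L\cdot}=0$. Proposition 1 shows that some such restriction is needed.

The entries of $V_{\mathcal L\cdot}$ are called *pinned* and all other co-ordinates are called *free*. Let $\mathcal S$ index the free co-ordinates with $\theta_m^*\ne0$. Define
$$\Delta=\Delta(\theta)=UV^{\mathrm T}-C,\qquad D_m=\partial\Delta/\partial\theta_m\big|_{\theta=\theta^*},$$
and let $J$ be the matrix with columns $\operatorname{vec}(D_m)$, $m\in\mathcal S$.

A weight may be infinite, and we set $\infty\cdot0=0$. Then $Q_n$ is lower semicontinuous. A local minimizer is always understood to have a finite value of $Q_n$.

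### 2.2. Main results

**Theorem 1** (existence and rate). Assume conditions 1 and 2, and let $\lambda_k^{(n)}=O(\sqrt n)$ for every $k$. With probability tending to 1, $Q_n$ attains its minimum over $\Theta$. Uniformly over all minimizers $\hat\theta$, we have $\|\hat\theta-\theta^*\|=O_p(n^{-1/2})$.

In the next two theorems, $\hat\theta$ is any √n-consistent estimator that, with probability tending to 1, is a local minimizer of $Q_n$ over $\Theta$. Theorem 1 supplies one.

**Theorem 2** (asymptotic normality). Assume conditions 1–3. Then $H=J^{\mathrm T}(I_q\otimes\Gamma)J$ is invertible and

(a) $\sqrt n(\hat\theta-\theta^*)_{\mathcal S}=H^{-1}J^{\mathrm T}\operatorname{vec}(Z_n)+o_p(1)\to_d N\{0,\;H^{-1}J^{\mathrm T}(\Sigma\otimes\Gamma)JH^{-1}\}$;

(b) $\sqrt n(\hat\theta_m-\theta_m^*)\to_p0$ for every $m\notin\mathcal S$.

**Theorem 3** (selection consistency). Assume conditions 1–3. With probability tending to 1, $\hat U$ and $\hat V$ have exactly the same zero entries as $U^*$ and $V^*$.

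These statements contain theorems 1–3 of Chen *et al.* (2012) on their chart. In particular, the non-zero entries of the two factors are jointly asymptotically normal, the pinned entries having variance 0.

## 3. Proofs

Let $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$. Let $\kappa_n$ be the smallest eigenvalue of $\Gamma_n$, which has a positive limit. For every $p\times q$ matrix $\Delta$,
$$\tfrac12\|Y-X(C+\Delta)\|^2-\tfrac12\|E\|^2=\tfrac n2\langle\Gamma_n\Delta,\Delta\rangle-\sqrt n\langle Z_n,\Delta\rangle\ \ge\ \tfrac n2\kappa_n\|\Delta\|^2-\sqrt n\|Z_n\|\,\|\Delta\|. \tag{3.1}$$
Call a triple $(i,j,k)$ *active* if $u_{ik}^*v_{jk}^*\neq0$, and *inactive* otherwise.

### 3.1. Two lemmas

The first lemma is routine and is proved for completeness.

**Lemma 1.** Under conditions 1 and 2,

(a) $\operatorname{vec}(Z_n)\to_dN(0,\Sigma\otimes\Gamma)$;

(b) the reduced rank least squares estimator is √n-consistent;

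(c) $w_{ijk}\to_p|u^*_{ik}v^*_{jk}|^{-\gamma}$ for active triples, and $1/w_{ijk}=O_p(n^{-\gamma/2})$ for inactive triples.

*Proof.* (a) We use the martingale central limit theorem (Hall and Heyde (1980), corollary 3.1). It states that row sums of square integrable martingale differences, for a fixed filtration, converge to $N(0,\sigma^2)$ if the summed conditional variances tend in probability to $\sigma^2$ and the conditional Lindeberg sums tend in probability to 0.

For a fixed $M\ne0$ we have $\langle Z_n,M\rangle=\sum_t x_t^{\mathrm T}Me_t/\sqrt n$. Since $\operatorname{tr}(\Gamma_n)$ converges, $\tau_n=\max_{t\le n}\|x_t\|/\sqrt n\to0$ almost surely. We may therefore discard any terms with $\|x_t\|>\sqrt n$, which leaves square integrable martingale differences. Their summed conditional variances tend to $\operatorname{tr}(\Gamma M\Sigma M^{\mathrm T})$. The Lindeberg sum at level $\varepsilon$ is at most
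$$\|M\|^2\operatorname{tr}(\Gamma_n)\,g\{\varepsilon/(\|M\|\tau_n)\}\to0,\qquad g(s)=\mathbb E\{\|e_1\|^2I(\|e_1\|>s)\}.$$
The Cramér–Wold device gives (a).

(b) At $\Delta=\tilde C-C$ the left-hand side of (3.1) is at most 0. Hence $\|\tilde C-C\|\le2\|Z_n\|/(\kappa_n\sqrt n)$.

(c) Let $f_k$ and $\tilde f_k$ be the $k$th unit right singular vectors of $C$ and $\tilde C$. Weyl's inequality for singular values, $|\tilde d_k-d_k|\le\|\tilde C-C\|$, gives
$$(C^{\mathrm T}C-d_k^2I)\tilde f_k=(C^{\mathrm T}C-\tilde C^{\mathrm T}\tilde C)\tilde f_k+(\tilde d_k^2-d_k^2)\tilde f_k=O_p(n^{-1/2}).$$
The kernel of the symmetric matrix on the left is spanned by $f_k$. So the part of $\tilde f_k$ orthogonal to $f_k$ is $O_p(n^{-1/2})$, and $\tilde f_k\tilde f_k^{\mathrm T}=f_kf_k^{\mathrm T}+O_p(n^{-1/2})$. Thus $\tilde C_k=\tilde C\tilde f_k\tilde f_k^{\mathrm T}=C_k+O_p(n^{-1/2})$, and (c) follows entry by entry. ∎

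The second lemma contains all the geometry that is needed. With $A=U-U^*$ and $B=V-V^*$, note that
$$\Delta=AV^{*\mathrm T}+UB^{\mathrm T}=\sum_m(\theta_m-\theta_m^*)D_m+AB^{\mathrm T}. \tag{3.2}$$

**Lemma 2.** There is a constant $K$ such that
$$\min(1,\|\theta-\theta^*\|)\le K\|\Delta(\theta)\|\qquad\text{for all }\theta\in\Theta.$$
Moreover, the matrices $D_m$ of the free co-ordinates are linearly independent.

*Proof.* Since $B_{\mathcal L\cdot}=0$, the columns $\mathcal L$ of (3.2) read $\Delta_{\cdot\mathcal L}=A(V^*_{\mathcal L\cdot})^{\mathrm T}$. Hence $\|A\|=O(\|\Delta\|)$. If $\|\Delta\|\le\varepsilon$ for a sufficiently small constant $\varepsilon$, the smallest singular value of $U$ is therefore at least half that of $U^*$. Then $UB^{\mathrm T}=\Delta-AV^{*\mathrm T}$ gives $\|B\|=O(\|\Delta\|)$. If $\|\Delta\|>\varepsilon$, any $K\ge1/\varepsilon$ will do.

A linear relation $\sum h_mD_m=0$ among the free co-ordinates would give $\Delta(\theta^*+sh)=O(s^2)$ by (3.2). The inequality then forces $h=0$. ∎

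### 3.2. Proof of theorem 1

Let $W_n$ be the sum of $\lambda_k^{(n)}w_{ijk}$ over the active triples. By lemma 1, $W_n=O_p(\max_k\lambda_k^{(n)})$. There is a constant $K_0$ such that, for all $\theta$ and all triples,
$$|u^*_{ik}v^*_{jk}|-|u_{ik}v_{jk}|\le K_0\min(1,\|\theta-\theta^*\|), \tag{3.3}$$
because the left-hand side is locally Lipschitz, zero at $\theta^*$ and bounded above. The inactive penalty terms are non-negative and vanish at $\theta^*$. Hence (3.1), (3.3) and lemma 2 give, on all of $\Theta$,
$$Q_n(\theta)-Q_n(\theta^*)\ge\tfrac n2\kappa_n\|\Delta\|^2-b_n\|\Delta\|,\qquad b_n=\sqrt n\|Z_n\|+K_0KW_n=O_p(\sqrt n). \tag{3.4}$$

So every point of the set $\{\theta\in\Theta:Q_n(\theta)\le Q_n(\theta^*)\}$ satisfies
$$\|\Delta\|\le\delta_n=2b_n/(n\kappa_n)=O_p(n^{-1/2}).$$
With probability tending to 1 we have $K\delta_n<1$, and lemma 2 then places this set within distance $K\delta_n$ of $\theta^*$. The set is non-empty, closed and bounded, so the lower semicontinuous function $Q_n$ attains its minimum there. ∎

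### 3.3. Proof of theorems 2 and 3

Vary one free co-ordinate $\theta_m$ and hold the others at $\hat\theta$. The penalty is then a constant plus $\rho_m|\theta_m|$, where
$$\rho_m=\lambda_k^{(n)}\sum_jw_{ijk}|\hat v_{jk}|\quad\text{if }\theta_m=u_{ik},\qquad\rho_m=\lambda_k^{(n)}\sum_iw_{ijk}|\hat u_{ik}|\quad\text{if }\theta_m=v_{jk}.$$
If $\hat\theta_m\ne0$, then $\rho_m$ is finite and the derivative of $Q_n$ in this co-ordinate exists and vanishes. By the equality in (3.1),
$$\hat\theta_m\ne0\quad\Longrightarrow\quad\big|\langle\Gamma_n\sqrt n\,\hat\Delta-Z_n,\;\hat D_m\rangle\big|=\rho_m/\sqrt n. \tag{3.5}$$
Here $\hat\Delta=\Delta(\hat\theta)=O_p(n^{-1/2})$, and $\hat D_m=D_m+o_p(1)$ is the derivative of $\Delta$ at $\hat\theta$. The inner product in (3.5) is therefore $O_p(1)$. Both theorems follow from the size of the right-hand side.

*Zero co-ordinates.* Suppose that $\theta_m=u_{ik}$ and $u_{ik}^*=0$, and choose $j$ with $v_{jk}^*\ne0$. The triple $(i,j,k)$ is inactive, so condition 3 and lemma 1 give
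$$\rho_m/\sqrt n\ \ge\ \lambda_k^{(n)}n^{(\gamma-1)/2}\cdot n^{-\gamma/2}w_{ijk}\cdot|\hat v_{jk}|\ \to_p\ \infty.$$
By (3.5), $P(\hat\theta_m\ne0)\to0$. The same argument applies to a free $v_{jk}$ with $v^*_{jk}=0$. Pinned co-ordinates equal their true values, and non-zero co-ordinates remain non-zero by consistency. This proves theorem 3, and with it theorem 2(b).

*Non-zero co-ordinates.* Let $m\in\mathcal S$. On the event in theorem 3, only active triples contribute to $\rho_m$. Thus $\rho_m\le W_n\|\hat\theta\|=o_p(\sqrt n)$ by condition 3. Put $h=\sqrt n(\hat\theta-\theta^*)_{\mathcal S}=O_p(1)$. By (3.2) and theorem 3,
$$\sqrt n\,\hat\Delta=\sum_{l\in\mathcal S}h_lD_l+o_p(1),$$
so (3.5) becomes
$$\sum_{l\in\mathcal S}\langle\Gamma D_l,D_m\rangle h_l=\langle Z_n,D_m\rangle+o_p(1),\qquad m\in\mathcal S.$$
This is $Hh=J^{\mathrm T}\operatorname{vec}(Z_n)+o_p(1)$. By lemma 2, $J$ has full column rank, so $H$ is positive definite. Lemma 1(a) now gives theorem 2(a). ∎

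*Remark.* Consider least squares over $\Theta$ with the true zeros imposed. The argument of Section 3.2 applies with $W_n=0$, and (3.5) holds for $m\in\mathcal S$ with $\rho_m=0$. That estimator therefore has the same expansion as in theorem 2(a), which is the oracle property.

## 4. Minimization without the chart

If theorem 1 of Chen *et al.* (2012) is read as a statement about local minimizers over all pairs $(U,V)$, it is false in general. The layers can be mixed in a way that preserves the fit and lowers the penalty.

**Proposition 1.** Assume conditions 1 and 2. Take $p=q=4$, $r=2$, $\gamma=2$ and $\lambda_1^{(n)}=\lambda_2^{(n)}=1$, so that condition 3 holds. Let
$$u_1^*=(2,2,4,4)^{\mathrm T},\quad u_2^*=(2,2,-1,-1)^{\mathrm T},\quad v_1^*=(1,1,1,1)^{\mathrm T},\quad v_2^*=(1,1,-1,-1)^{\mathrm T}.$$
There is a fixed neighbourhood of $\theta^*$ that, with probability tending to 1, contains no unrestricted local minimizer of $Q_n$.

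*Proof.* These vectors form an SVD with singular values $4\sqrt{10}$ and $2\sqrt{10}$. Replacing $u_1$ by $u_1+su_2$ and $v_2$ by $v_2-sv_1$ leaves $UV^{\mathrm T}$ unchanged. For $\theta$ near $\theta^*$, the derivative of $Q_n$ along this path at $s=0$ is
$$\sum_{i,j}w_{ij1}\operatorname{sgn}(u_{i1})u_{i2}|v_{j1}|-\sum_{i,j}w_{ij2}|u_{i2}|\operatorname{sgn}(v_{j2})v_{j1}.$$
By lemma 1, $w_{ijk}\to_p(u_{ik}^*)^{-2}$. At $\theta^*$ and these limiting weights, the first sum is $4(\frac12+\frac12-\frac1{16}-\frac1{16})=\frac72$ and the second is 0. The derivative is continuous in $\theta$ and the weights near this point. With probability tending to 1, it is therefore positive throughout a fixed neighbourhood of $\theta^*$. ∎

The unrestricted statement is true when the zeros prevent such mixing. That an adaptive penalty can resolve non-identifiability in this way is the principle of Yoshida and Yoshida (2023). For each $k$ choose $j_k$ with $v^*_{j_kk}\ne0$, and fix only the scales of the layers by setting
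$$\Theta_0=\{\theta:v_{j_kk}=v^*_{j_kk},\ k=1,\dots,r\}.$$
Let $\mathcal S_0$ index the non-zero co-ordinates of $\theta^*$ other than these $r$.

**Proposition 2.** Assume conditions 1–3, and suppose that the $D_m$, $m\in\mathcal S_0$, are linearly independent. Then there is a √n-consistent $\hat\theta\in\Theta_0$ that, with probability tending to 1, is an unrestricted local minimizer of $Q_n$. The conclusions of theorems 2 and 3 hold for it with $\mathcal S_0$ in place of $\mathcal S$.

*Proof.* Put $h=\theta-\theta^*$, and let $h_0$ collect its entries at the zeros of $\theta^*$. The linear map $h\mapsto(\sum h_mD_m,h_0)$ is injective on $\Theta_0-\theta^*$. By (3.2), on a sufficiently small closed ball in $\Theta_0$ centred at $\theta^*$,
$$\|h\|\le K_1(\|\Delta\|+\|h_0\|)$$
for some constant $K_1$. Choose the ball so that the truly non-zero co-ordinates are bounded away from 0 on it.

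Pair each zero co-ordinate with a non-zero co-ordinate of the other factor in the same layer, as in Section 3.3. These pairs give distinct inactive penalty terms. On the ball they sum to at least $\mu_n\|h_0\|$, where $\mu_n/\sqrt n\to_p\infty$. By (3.1) and (3.3), a minimizer $\hat\theta$ over the ball satisfies
$$\tfrac n2\kappa_n\|\Delta\|^2+\mu_n\|h_0\|\le b_n'(\|\Delta\|+\|h_0\|),\qquad b_n'=\sqrt n(1+\|Z_n\|)+K_0K_1W_n=O_p(\sqrt n).$$
With probability tending to 1 we have $\mu_n\ge2b_n'$, and then $\|h_0\|\le\|\Delta\|\le2b_n'/(n\kappa_n)$. Thus $\hat\theta$ is √n-consistent and, with probability tending to 1, interior to the ball.

Any point near $\hat\theta$ can be moved to a point of $\Theta_0$ near $\hat\theta$ by rescalings $(u_k,v_k)\mapsto(c_ku_k,v_k/c_k)$, which do not change $Q_n$. So $\hat\theta$ is an unrestricted local minimizer. Section 3.3 used only the rate, minimality in each free co-ordinate and linear independence, so it applies with the $v_{j_kk}$ as the pinned co-ordinates. ∎

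The independence assumption holds if every layer has a predictor that appears in no other layer. To see this, suppose that $AV^{*\mathrm T}+U^*B^{\mathrm T}=0$ with $(A,B)$ supported on $\mathcal S_0$, and let predictor $i$ appear only in layer $k$. Row $i$ gives $a_{ik}v_k^*+u_{ik}^*b_k=0$. Entry $j_k$ of this equation forces $a_{ik}=0$, and hence $b_k=0$. Thus $B=0$, and then $A=0$. This covers every unit rank matrix, and also the coefficient matrices simulated in section 4.2 of Chen *et al.* (2012).

## 5. Discussion

The proof of theorems 1–3 rests on inequality (3.4) and identity (3.5). Conditions 1 and 2 enter only through $\Gamma_n\to_p\Gamma$ and lemma 1(a). Any other sampling scheme with these two properties is therefore covered as well.

The results share the limits of the original theorems. The dimensions are fixed, the rank is known, the singular values are distinct and the asymptotics are pointwise in $C$. The chart holds $r^2$ entries at their true values, so for $r>1$ its minimizer is a theoretical object. Proposition 2 avoids this at the price of an identifiability assumption. We make no claim about which local minimizer a particular algorithm reaches.
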